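# Robust sieve estimation with bounded leverage, with an application to dimensionality reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study fixed-design regression on a sieve that need not be convex or bounded, when an adversary replaces a fraction $\eta$ of the data. The errors are independent and need no moments. The loss is convex and Lipschitz, with a locally quadratic expectation. We embed the sieve M-estimator in a family of min-max estimators and prove a finite-sample oracle inequality which, for such losses, extends the main theorem of Bodelet and La Vecchia (2022). Given an upper bound $\rho$ on the critical radii and the approximation error of the sieve, we construct an estimator that does not use $\eta$. Its error, clipped at one, is the sum of a term of $L_2$-norm $O(\rho)$ and a term of $L_1$-norm $O(\eta)$, with constants free of the sieve and the design. For Gaussian errors and star-shaped classes of sup-norm diameter at most one, a local entropy determines which bounds of this form are attainable, up to a common constant factor. In a bounded one-factor model, the Huber M-estimator can have an $L_1$-error of order $\sqrt\eta$ in place of $\eta$.

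**MSC2020 subject classifications:** Primary 62G08, 62G35; secondary 62H25.

**Keywords and phrases:** Adversarial contamination, dynamic factor model, Huber loss, leverage, local entropy.

## 1. Introduction

The method of sieves estimates a function by optimizing a criterion over a simple space that grows with the sample size; see Grenander [10], and van de Geer [21] for the theory. Many useful sieves, such as factor models and neural networks, are not convex. The data to which they are fitted often contain outliers.

Bodelet and La Vecchia [6] address both features in fixed-design regression. For a sieve M-estimator with a convex loss, their Theorem 1 gives the rate $O_P(\delta_n+\Delta_n)$ in the empirical $L_2$-norm. Here $\delta_n$ solves an entropy inequality and $\Delta_n$ is the approximation error. By an influence function expansion, they then add the radius $\eta_0$ of a contamination neighbourhood to the rate.

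Two issues remain. (i) The theorem concerns clean data, and it needs a sup-norm bound on a rescaled sieve (their Condition 4). (ii) The constant in front of the contamination term is computed at a fixed sieve and a fixed parameter, and it depends on both. The second issue lies with the estimator itself: we show that a fraction $\eta$ of outliers can cause a mean absolute error of order $\sqrt\eta$.

We deal with (i) and (ii) by comparing candidate functions in pairs, and downweighting the observations at which the two candidates are far apart. We work throughout with independent errors and a convex Lipschitz loss whose expectation is locally quadratic. Theorem 1 is an oracle inequality under contamination that needs no sup-norm bound. For these losses it implies Theorem 1 of [6] when $n\delta_n^2\to\infty$. Theorem 2 gives an estimator $\check g$ which does not use $\eta$ and which satisfies, with high probability,
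$$[\check g-g_0]_1=u+v,\qquad \|u\|_2\le C\rho,\qquad \|v\|_1\le C\eta. \tag{1.1}$$
Here $[\cdot]_1$ denotes clipping to $[-1,1]$, and $\rho$ is a known upper bound on $\Delta_n+\eta_0$ and on the critical radii of the sieve (Definition 2). The constant depends only on the curvature of the expected loss. Theorem 3 describes, up to a common factor, which bounds of the form (1.1) are attainable for Gaussian errors and a star-shaped class of sup-norm diameter at most one.

Section 2 motivates the construction and discusses earlier work. Sections 3 and 4 introduce the setting and the estimators, and Section 5 contains the main results. Section 6 applies them to the factor model, and Section 7 lists some limitations. The proofs are in the Appendix.

## 2. Motivation and preview of our results

### 2.1. Modeling and estimation

The motivating example of [6] is the semiparametric factor model of Park et al. [18] for brain imaging data. The signal in scan $t\le T$ at voxel $j\le J$, located at $\xi_j$, is
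$$y_{t,j}=m_0(\xi_j)+\sum_{l=1}^L Z_{t,l}\,m_l(\xi_j)+\epsilon_{t,j}. \tag{2.1}$$
For basis functions $\phi=(\phi_1,\dots,\phi_K)^\top$, the sieve is
$$\mathcal G^F=\{(t,j)\mapsto(1,z_t^\top)\mathcal A\phi(\xi_j):\ z_t\in\mathbb R^L,\ \mathcal A\in\mathbb R^{(L+1)\times K}\}.$$
We write $\mathcal G^B$ for the set of its elements that are bounded by $1/2$ in absolute value. We put $n=TJ$, $S=(L+1)(T+K)$ and $\delta_F=\sqrt{S/n}$.

### 2.2. A limit to the stability of M-estimators

A bounded score limits the effect of a large residual, but not that of a high-leverage point. In model (2.1), a few corrupted scans can take over a factor and spoil the fit in the other scans. The next result uses the notation and conditions of Section 3, which cover the Huber loss with Gaussian errors.

**Proposition 1.** *Let $L=1$ and $\eta_0=0$, and assume Conditions 1 and 2. Suppose that the span of $\phi$ contains two functions which, over the voxels, are orthogonal, bounded by one, and of mean square at least $1/4$. Let $T$ and $\eta T$ be even integers, with $C\delta_F^2\le\eta\le1$. Then there are $g_0\in\mathcal G^B$ and a perturbation of $\eta T$ scans such that, with probability at least $1-2e^{-cn\eta}$, every M-estimator $\hat g_\infty$ over $\mathcal G^B$ satisfies*
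$$\|\hat g_\infty-g_0\|_1\ge c\sqrt\eta .$$

On the same sieve and with the same loss, our estimator has an $L_1$-error of order at most $\delta_F+\eta$ (Corollary 2). This is of smaller order whenever $\delta_F^2\ll\eta\ll1$.

### 2.3. Earlier work

For random designs, $L_2$-bounds that are linear or nearly linear in $\eta$ are known under structural assumptions. Chinot [8] treats M-estimators on convex classes, in a model where the outliers cannot be aimed at high-leverage points. Oliveira and Resende [17] treat convex classes under small-ball and moment conditions. For star-shaped classes, Li and Neykov [14] obtain the contamination term $\sqrt\eta$ under a Bernstein condition, and $\eta\log(e/\eta)$ for sub-Gaussian increments and errors.

For fixed designs, the closest work is that of Baraud [2]. When the error distribution is part of the model, his total variation estimators give an $L_1$-type bound that is linear in $\eta$. The $\rho$-estimators of Baraud et al. [3] give an $L_2$-type bound with the term $\sqrt\eta$. Baraud and Maillard [4] obtain $L_1$-bounds for unknown error distributions, under moment and Vapnik–Chervonenkis conditions.

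The decomposition (1.1) implies both an $L_1$-bound of order $\rho+\eta$ and an $L_2$-bound of order $\rho+\sqrt\eta$. It is stronger than the two together. Indeed, let $\rho^2\ll\eta\ll\rho$, and consider a function equal to $\eta/\rho$ on a fraction $\rho^2/\eta$ of the design and to zero elsewhere. It obeys both bounds and violates (1.1). We are not aware of an earlier guarantee of the form (1.1) for general classes.

## 3. Setting

### 3.1. Notation and basic notions

The covariates $x_1,\dots,x_n$ are fixed. We write $f_i=f(x_i)$, $\|f\|_p=(n^{-1}\sum_i|f_i|^p)^{1/p}$ and $\|f\|_\infty=\max_i|f_i|$. Clipping is denoted by $[s]_\tau=\max\{-\tau,\min(s,\tau)\}$, and
$$B(\delta,\eta)=\{u+v:\ \|u\|_2\le\delta,\ \|v\|_1\le\eta\}.$$
For $\mathcal F\subset\mathbb R^n$, $H(u,\mathcal F)$ is the logarithm of the smallest number of $\|\cdot\|_2$-balls of radius $u$ that cover $\mathcal F$. With independent uniform signs $\sigma_i$, we set $\mathfrak R(\mathcal F)=E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if_i|$.

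The sieve $\mathcal G_n$ is any nonempty set of functions. Its pseudo-dimension is the largest size of a set $I\subset\{1,\dots,n\}$ such that, for some thresholds $s_i$, the patterns $(1\{g_i>s_i\})_{i\in I}$, $g\in\mathcal G_n$, take all $2^{|I|}$ values. We fix any $g^*\in\mathcal G_n$, for instance a best approximation to the regression function $g_0$, and put $\Delta_n=\|g^*-g_0\|_2$.

### 3.2. Contamination and conditions

The reference model is $y_i=g_0(x_i)+\epsilon_i$. We allow two departures from it.

1. The responses are independent, and the law of each $y_i-g_0(x_i)$ is within Kolmogorov distance $\eta_0$ of the law of $\epsilon_i$.
2. An adversary, who sees the sample and may randomize, then replaces at most $\eta n$ pairs $(x_i,y_i)$, where $0\le\eta\le1$.

We observe the resulting pairs $(\tilde x_i,\tilde y_i)$. Norms always refer to the original covariates. The neighbourhood in the first departure concerns each conditional law, whereas that of [6] concerns the joint law of response and covariate.

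For a loss $\gamma$, let $R_i(s)=E\{\gamma(\epsilon_i-s)-\gamma(\epsilon_i)\}$.

**Condition 1.** *The function $\gamma$ is convex and 1-Lipschitz.*

**Condition 2.** *For some $\kappa\in(0,1]$, we have $\kappa s^2\le R_i(s)\le s^2/\kappa$ for all $i$ and $|s|\le1$.*

**Condition 3.** *$\eta_0\le\kappa/32$.*

For a convex Lipschitz loss, Condition 2 follows from Conditions 1 and 2 of [6]. It requires no moments, and it holds for the Huber loss with Cauchy errors; see Appendix B.1. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

## 4. Robust inference

### 4.1. Comparisons with bounded leverage

For $\tau\in(0,\infty]$, let $w_\tau(s)=\min(1,\tau/|s|)$, with $w_\tau(0)=1$. Define
$$\Gamma_\tau(g,h)=\frac1n\sum_{i=1}^n w_\tau\{g(\tilde x_i)-h(\tilde x_i)\}\,\big[\gamma\{\tilde y_i-g(\tilde x_i)\}-\gamma\{\tilde y_i-h(\tilde x_i)\}\big] \tag{4.1}$$
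and $\bar\Gamma_\tau(g)=\sup_{h\in\mathcal G_n}\Gamma_\tau(g,h)$.

**Definition 1** (Bounded-leverage sieve estimator)**.** *For $\tau<\infty$, $\hat g_\tau$ is any element of $\mathcal G_n$ that minimizes $\bar\Gamma_\tau$ up to $1/n$.*

When $\tau=\infty$ all weights equal one, and the construction reduces to the sieve M-estimator. We write $\hat g_\infty$ for any minimizer of $\sum_i\gamma\{\tilde y_i-g(\tilde x_i)\}$ over $\mathcal G_n$. When $\tau$ is finite, each term of the sum in (4.1) lies in $[-\tau,\tau]$, whatever the sieve and the data.

The weights are a pairwise analogue of Mallows weights in linear regression; see Hampel et al. [11]. Estimation by pairwise tests goes back to Le Cam and to Birgé [5], and min-max criteria are used in [1, 3, 17]. Definition 1 follows the scheme of Baraud's $\ell$-estimators [2], as does the passage from tests to a risk bound in Theorem 1. Our contribution lies in the family (4.1) and in the guarantees it provides.

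### 4.2. The associated discrepancy

Let
$$\ell_\tau(s)=(|s|\wedge\tau)(|s|\wedge1),\qquad D_\tau(f)=n^{-1}\sum_i\ell_\tau(f_i).$$
The case $\tau=\infty$ is used in quantile regression by Madrid Padilla and Chatterjee [15]. The function $\ell_\tau$ is nondecreasing in $|s|$, and $\ell_\tau(As)\le A^2\ell_\tau(s)$ for $A\ge1$. Hence $\sqrt{\ell_\tau}$ is subadditive, and
$$D_\tau(f+f')\le2D_\tau(f)+2D_\tau(f'),\qquad D_\tau(f)\le\|f\|_2^2\wedge\tau\|f\|_1. \tag{4.2}$$
For $\tau\le1$, write $[f]_1=u+v$, where $u$ collects the values of modulus at most $\tau$. Then $D_\tau(f)=\|u\|_2^2+\tau\|v\|_1$, so that
$$D_\tau(f)\le r^2\ \Longrightarrow\ [f]_1\in\begin{cases}B(r,r^2/\tau),&\tau<1,\\ B(r,0),&\tau=1.\end{cases} \tag{4.3}$$

## 5. Rates of convergence

### 5.1. The oracle inequality

Fix a finite $\tau$. Let $\zeta_z(s)=w_\tau(s)\{\gamma(z-s)-\gamma(z)\}$ and
$$\nu(f)=n^{-1}\sum_i\{\zeta_{y_i-g_i^*}(f_i)-E\zeta_{y_i-g_i^*}(f_i)\}.$$
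As in [6], the argument combines a basic inequality with a complexity bound. We clip $g-g^*$ coordinatewise where [6] rescales it, and this removes the sup-norm condition.

**Lemma 1** (Basic inequality)**.** *Assume Conditions 1–3. For $g\in\mathcal G_n$ and $f=[g-g^*]_{\tau\vee1}$,*
$$\Gamma_\tau(g,g^*)\ge\frac\kappa{16}D_\tau(g-g^*)+\nu(f)-\frac{40}{\kappa^3}D_\tau(g^*-g_0)-\frac{64}\kappa\ell_\tau(\eta_0)-2\tau\eta .$$

To measure complexity, set
$$\mathcal F_\tau(r)=\{[g-g^*]_{\tau\vee1}:\ g\in\mathcal G_n,\ D_\tau(g-g^*)\le r^2\},$$
$$\mathfrak R_\tau(r)=\sup_{z\in\mathbb R^n}\mathfrak R\big(\{(\zeta_{z_i}(f_i))_{i\le n}:\ f\in\mathcal F_\tau(r)\}\big).$$

**Definition 2** (Critical radius)**.** *A number $\delta\ge n^{-1/2}$ is critical at level $\tau$ if $\mathfrak R_\tau(r)\le\kappa r^2/256$ for all $r\ge\delta$.*

Any number above a critical radius is also critical. The usual complexity measures provide critical radii.

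**Lemma 2.** *Assume Condition 1.*

*(a) $\mathfrak R_\tau(r)\le4\mathfrak R\{\mathcal F_\tau(r)\}$.*

*(b) If $\tau\le1$ and $0\le\alpha\le r$, then $\mathfrak R_\tau(r)\le C\alpha+Cn^{-1/2}\int_\alpha^r[1+H\{u,\mathcal F_\tau(r)\}]^{1/2}du$.*

*(c) If $\tau\le1$ and $\mathcal G_n$ has pseudo-dimension at most $V\ge1$, then $\mathfrak R_\tau(r)\le Cr\{V\log(e+\tau/r)/n\}^{1/2}$.*

For example, suppose that $n^{-1/2}\le\delta\le1$ and $\int_{c\delta^2}^\delta\{1+H(u,\mathcal G_n)\}^{1/2}du\le c\sqrt n\delta^2$ for a small enough $c$. Clipping does not increase entropy, so part (b) with $\alpha=c\delta r$ shows that $\delta$ is critical at every level $\tau\le1$.

**Theorem 1.** *Assume Conditions 1–3. Let $\delta$ be critical at level $\tau\in(0,\infty)$, and put $C_1=64\kappa^{-3}$ and*
$$\mathcal E_\tau=\delta^2+D_\tau(g^*-g_0)+\ell_\tau(\eta_0)+\tau\eta .$$
*With probability at least $1-2\exp\{-cn\delta^2/(\tau\vee1)\}$, whatever the adversary does,*
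$$\Gamma_\tau(g,g^*)\ge\frac\kappa{32}D_\tau(g-g^*)-C_1\mathcal E_\tau\quad\text{for all }g\in\mathcal G_n, \tag{5.1}$$
*and*
$$D_\tau(\hat g_\tau-g_0)\le C\mathcal E_\tau\le C(\delta^2+\Delta_n^2+\eta_0^2+\tau\eta). \tag{5.2}$$

If we add the sup-norm condition of [6], the theorem gives an unclipped bound for the M-estimator itself.

**Corollary 1.** *Assume Conditions 1–3 and $\eta=0$. Let $\rho\ge\max(\Delta_n,\eta_0,n^{-1/2})$ and*
$$\mathcal H=\Big\{\frac{g-g^*}{1+\|g-g^*\|_2/\rho}:\ g\in\mathcal G_n\Big\}.$$
*Suppose that $\sup_{f\in\mathcal H}\|f\|_\infty\le C_2$ for some $C_2\ge1$, and that $\mathfrak R(\mathcal H)\le\kappa\rho^2/(3072\,C_2)$. Then $\|\hat g_\infty-g_0\|_2\le CC_2\rho$ with probability at least $1-2\exp(-cn\rho^2/C_2^2)$.*

Take $\eta_0=0$ and $\rho=\max(2\delta_n,\Delta_n)$. Then $\mathcal H$ is the class $\mathcal F_n$ of [6], and the sup-norm bound is their Condition 4. Their entropy hypothesis, with large enough constants $c_1,c_2$, gives the bound on $\mathfrak R(\mathcal H)$ by Dudley's inequality. (We read their $\Omega(\delta)/\delta^2$ as non-increasing, as in [21].) So for Lipschitz losses and $n\delta_n^2\to\infty$, we recover their Theorem 1.

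### 5.2. Adaptation to the fraction of outliers

The terms in (5.2) balance at a level $\tau$ that depends on $\eta$. We avoid this dependence by using several levels at once. Let $\mathcal T=\{1,1/2,\dots,2^{-k}\}$, and choose a critical radius $\delta_\tau$ for each $\tau\in\mathcal T$. Let $\check g\in\mathcal G_n$ minimize, up to $1/n$,
$$\Lambda(g)=\max_{\tau\in\mathcal T}\frac{\bar\Gamma_\tau(g)-2C_1\delta_\tau^2}{\tau}.$$

**Theorem 2.** *Assume Conditions 1–3. Put $\eta^+=\eta$ if $\Delta_n+\eta_0\le\min_\tau\delta_\tau$, and $\eta^+=\eta+\eta_0+\Delta_n$ otherwise. With probability at least $1-2\sum_{\tau\in\mathcal T}\exp(-cn\delta_\tau^2)$,*
$$D_\tau(\check g-g_0)\le C(\delta_\tau^2+\tau\eta^+)\quad\text{for all }\tau\in\mathcal T. \tag{5.3}$$
*In particular, suppose that all $\delta_\tau$ equal $\rho$, where $\Delta_n+\eta_0\le\rho\le1$ and $2^{-k}\le\rho^2$. Then, on the same event,*
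$$[\check g-g_0]_1\in C\,B(\rho,\eta). \tag{5.4}$$

Since $|u+v|\wedge1\le|u|+(|v|\wedge1)$, (5.4) gives $\|[\check g-g_0]_1\|_p\le C(\rho+\eta^{1/p})$ for all $p\in[1,2]$.

Clipping cannot be dispensed with in general. On $\mathcal G^F$, an adversary who erases one scan removes all information about its unbounded factor. It can be dispensed with under a small-ball condition. Suppose that each $f\in\mathcal G_n-g^*$ has $|f_i|\ge\alpha\|f\|_2$ for at least $\alpha n$ indices. Then $\|[f]_1\|_1\ge\alpha\min(\alpha\|f\|_2,1)$. Hence (5.4) yields $\|\check g-g_0\|_2\le C\alpha^{-2}(\rho+\eta)$ whenever $\rho+\eta\le c\alpha$.

### 5.3. Optimality

A class $\mathcal G$ is star-shaped if it contains the segments that join one of its elements to all the others. The sieve $\mathcal G^B$ is an example. Equip $\mathbb R^n$ with the norm whose unit ball is $B=B(\delta,\eta)$. Let $M(\delta,\eta)$ be the largest number of elements of $\mathcal G$ that lie in a single ball $g+B$, $g\in\mathcal G$, at mutual distances greater than $1/2$.

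**Theorem 3.** *Let $\mathcal G$ be star-shaped, with $\|g-h\|_\infty\le1$ for all $g,h\in\mathcal G$. Let $\eta_0=0$ and $n\delta^2\ge1$.*

*(i) Assume Conditions 1 and 2, and $\log M(\delta,\eta)\le4n\delta^2$. Put $\tau=1\wedge(\delta^2/\eta)$. There is a finite sieve $\mathcal G_n\subset\mathcal G$ such that, for every $g_0\in\mathcal G$ and every adversary,*
$$P\{\hat g_\tau-g_0\in C\,B(\delta,\eta)\}\ge1-e^{-3n\delta^2}.$$

*(ii) Assume standard Gaussian errors, and $\log M(\delta,\eta)>4n\delta^2$. For every estimator $\tilde g$, there are $g_0\in\mathcal G$ and an adversary who changes only responses such that*
$$P\{\tilde g-g_0\notin\tfrac14B(\delta,\eta)\}\ge0.3 .$$

If case (ii) never occurs, then (i) holds at the parametric radius $n^{-1/2}$. Otherwise, let $\delta^*$ be the supremum of the radii in case (ii), which is finite because $M\le5^n$. The error can then be confined to $C\,B(\delta^*,\eta)$, and it cannot be confined to $\frac18B(\delta^*,\eta)$. For $\eta=0$, this is the local entropy description of the minimax rate; see Birgé [5], Neykov [16], and Prasadan and Neykov [19]. For $\eta>0$, the entropy is computed in a norm that depends on the contamination.

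## 6. Application to dimensionality reduction

We return to model (2.1), with $L\ge1$ and nonrandom factors. Factors that are independent of the errors can be handled by conditioning.

**Lemma 3.** *Assume Condition 1. For both $\mathcal G^F$ and $\mathcal G^B$, the radius $C\delta_F\{\log(e+\tau/\delta_F)\}^{1/2}$ is critical at level $\tau\le1$. For $\mathcal G^B$, the radius $C\delta_F$ is critical at level one.*

Suppose that $\delta_F\le1$ and that a bound $\Delta\ge\Delta_n+\eta_0$ is known. Choose $k$ with $2^{-k}\le\delta_F<2^{1-k}$, and set
$$\delta_\tau^2=A\{\delta_F^2\log(e+\tau/\delta_F)+\Delta^2\},$$
where $A$ is a large enough constant depending on $\kappa$. For $\mathcal G^B$, omit the logarithm at $\tau=1$.

**Corollary 2.** *Assume Conditions 1–3 and make the choices above, on either sieve. With probability at least $1-e^{-S}$,*
$$\|[\check g-g_0]_1\|_p\le C_p\Big\{\sqrt{\frac{(L+1)(T+K)}{TJ}}+\Delta+\eta^{1/p}\Big\}\quad\text{for all }1\le p<2, \tag{6.1}$$
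*where $C_p$ depends only on $p$ and $\kappa$. On $\mathcal G^B$ the bound also holds for $p=2$. On $\mathcal G^F$ it holds for $p=2$ with the first term multiplied by $\{\log(e+1/\delta_F)\}^{1/2}$.*

For histogram bases, the first and last terms of (6.1) cannot be improved. The case $K=J$ is the factor model with unrestricted loadings.

**Proposition 2.** *Let the $\phi_k$ be the indicators of $K$ disjoint cells of $J/K$ voxels each, and let $L\le T\wedge K$. Let the errors be standard Gaussian, $\eta_0=0$, and either $\eta=0$ or $\eta\ge1/T$. For every estimator $\tilde g$ and every $p\in[1,2]$, there are $g_0\in\mathcal G^B$ and an adversary such that $\|[\tilde g-g_0]_1\|_p\ge c(\delta_F+\eta^{1/p})$ with probability at least $0.15$.*

*Comments.* (1) Corollary 1 of [6] bounds the squared error of the fitted coefficients by $(K+T)M_T^2\log(JTM_T)/(JT)$ plus an approximation term. It assumes clean data, sub-Gaussian errors, an eigenvalue condition on the factors and a bound $M_T$ on the sieve. The bound (6.1) on $\mathcal G^F$ concerns the clipped error of the fitted values, and it needs none of these assumptions.

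(2) For bounded low-rank matrices and $p=2$, rates of this type appear, up to logarithms, in Klopp et al. [12]. The gain from bounding the leverage is seen for $p<2$. There, Proposition 1 shows that the M-estimator does not attain (6.1).

## 7. Conclusion and outlook

Bounding the leverage in pairwise comparisons confines the effect of the outliers on the clipped error to a term of $L_1$-norm $O(\eta)$, with a constant that is free of the sieve.

Several questions are left open. Our theory is restricted to Lipschitz losses, so it does not cover the least squares case of [6]. The estimator $\check g$ needs a lower bound on $\kappa$, and (5.4) needs an upper bound on $\Delta_n+\eta_0$. Theorem 3 concerns the mixed norm, and it does not identify the minimax $L_2$-risk of every class. Finally, we give no efficient algorithm for the min-max problem.

## Appendix A: Proofs

The standard results (B1)–(B6) are stated in Appendix B.2. We first record some properties of $\zeta_z$.

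For $s\ne0$, let $q_z(s)=\{\gamma(z-s)-\gamma(z)\}/s$, and let $q_z(0)$ be its right limit at zero. By Condition 1, $q_z$ is nondecreasing and $|q_z|\le1$. Since $\zeta_z(s)=[s]_\tau q_z(s)$, we obtain
$$|\zeta_z(s)|\le|s|\wedge\tau,\qquad(|s|\wedge\tau)^2\le(\tau\vee1)\ell_\tau(s),\qquad\zeta_z(s)\ge\zeta_z([s]_{\tau\vee1}). \tag{A.1}$$
The map $\zeta_z$ is 1-Lipschitz on $[-\tau,\tau]$. For $\tau\le s<s'$,
$$|q_z(s')-q_z(s)|\le\frac{s'-s}{s'}+s\Big(\frac1s-\frac1{s'}\Big)\le\frac{2(s'-s)}\tau,$$
and the same holds on $(-\infty,-\tau]$. Thus $\zeta_z$ is 2-Lipschitz on $\mathbb R$. The suprema of random processes below are therefore suprema of continuous functions over subsets of $\mathbb R^n$, and they reduce to countable ones.

**Proof of Lemma 1.** Put $m(s)=s^2\wedge|s|$, so that $w_\tau m=\ell_\tau$. By convexity and the Lipschitz property, Condition 2 extends to $\kappa m\le R_i\le m/\kappa$ on $\mathbb R$. We claim that for all real $a$ and $s$,
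$$w_\tau(s)\{R_i(a+s)-R_i(a)\}\ge\frac\kappa8\ell_\tau(s)-\frac{40}{\kappa^3}\ell_\tau(a). \tag{A.2}$$

Let $A=8/\kappa^2$. If $|s|\ge A|a|$, then $m(a+s)\ge m(s)/4$ and $m(a)\le m(s)/A$. Hence $R_i(a+s)-R_i(a)\ge\kappa m(s)/8$, and (A.2) follows.

Suppose now that $|s|<A|a|$, and let $d$ be a subgradient of $R_i$ at $a$. Then $|d|\le1$ and $0\le ad\le R_i(2a)\le4a^2/\kappa$, so $|d|\le(4/\kappa)(|a|\wedge1)$. The left side of (A.2) is at least
$$-(|s|\wedge\tau)|d|\ge-32\kappa^{-3}\ell_\tau(a).$$
Also $(\kappa/8)\ell_\tau(s)\le(\kappa/8)A^2\ell_\tau(a)=8\kappa^{-3}\ell_\tau(a)$. This proves (A.2).

Under the reference model, the left side of (A.2) with $a=g_i^*-g_0(x_i)$ equals $E\zeta_{y_i-g_i^*}(s)$. The map $z\mapsto\zeta_z(s)$ is continuous, bounded by $|s|\wedge\tau$, and monotone because $\gamma$ is convex. By integration by parts, the first departure from the model changes this expectation by at most
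$$2\eta_0(|s|\wedge\tau)\le\frac\kappa{16}\ell_\tau(s)+\frac{64}\kappa\ell_\tau(\eta_0). \tag{A.3}$$
In (A.3), the first term on the right suffices when $|s|\ge32\eta_0/\kappa$, by Condition 3. The second suffices otherwise.

Finally, restoring the replaced pairs changes $\Gamma_\tau$ by at most $2\tau\eta$. The last inequality in (A.1) then gives
$$\Gamma_\tau(g,g^*)\ge n^{-1}\sum_iE\zeta_{y_i-g_i^*}(f_i)+\nu(f)-2\tau\eta .$$
Apply (A.2) and (A.3) with $s=f_i$, and use $D_\tau(f)=D_\tau(g-g^*)$. □

**Proof of Lemma 2.** Fix $z$, and let $\mathcal Z$ be the image of $\mathcal F_\tau(r)$ under $f\mapsto(\zeta_{z_i}(f_i))_i$. Part (a) follows from (B1).

For (b), by (A.1) the elements of $\mathcal Z$ have norm at most $r$. Moreover $H(u,\mathcal Z)\le H\{u/2,\mathcal F_\tau(r)\}$. If $2\alpha\le r$, apply (B2) with lower limit $2\alpha$. Otherwise use $\mathfrak R(\mathcal Z)\le r\le2\alpha$.

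For (c), note that applying a nondecreasing map to each coordinate does not increase the pseudo-dimension. So the classes of vectors $([f_i]_\tau)_i$ and $(\tau q_{z_i}(f_i))_i$, $f\in\mathcal F_\tau(r)$, have pseudo-dimension at most $V$ and are bounded by $\tau$. We also have
$$|\zeta_z(s)-\zeta_z(s')|\le|[s]_\tau-[s']_\tau|+\tau|q_z(s)-q_z(s')|.$$
Hence (B3) gives $H(u,\mathcal Z)\le CV\log(e\tau/u)$ for $u\le\tau$. The elements of $\mathcal Z$ have norm at most $r'=r\wedge\tau$. By (B2) and Jensen's inequality,
$$\mathfrak R(\mathcal Z)\le Cr'[V\{1+\log(e\tau/r')\}/n]^{1/2},$$
which implies (c). □

**Proof of Theorem 1.** Let $r_j^2=2^j\delta^2$ and $W_j=\sup\{-\nu(f):f\in\mathcal F_\tau(r_j)\}$ for $j\ge0$. By symmetrization, $EW_j\le2\mathfrak R_\tau(r_j)\le\kappa r_j^2/128$. By (A.1), (B4) applies with $\upsilon^2=4(\tau\vee1)r_j^2$, and it gives
$$P(W_j>\kappa r_j^2/64)\le e^{-2^jx},\qquad x=\frac{\kappa^2n\delta^2}{2^{18}(\tau\vee1)}.$$
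If $e^{-x}\le1/2$, these probabilities sum to at most $2e^{-x}$. Otherwise there is nothing to prove.

Work on the event where $W_j\le\kappa r_j^2/64$ for all $j$, which does not depend on the adversary. Given $g$, take the smallest $j$ with $D_\tau(g-g^*)\le r_j^2$. Then $r_j^2\le\delta^2+2D_\tau(g-g^*)$, and so
$$\nu([g-g^*]_{\tau\vee1})\ge-\frac\kappa{32}D_\tau(g-g^*)-\delta^2 .$$
Lemma 1 now gives (5.1).

Since $\Gamma_\tau(g^*,g)=-\Gamma_\tau(g,g^*)$ and $\Gamma_\tau(g,g^*)\le\bar\Gamma_\tau(g)$, (5.1) and (4.2) imply
$$\bar\Gamma_\tau(g^*)\le C_1\mathcal E_\tau,\qquad D_\tau(g-g_0)\le C\{\bar\Gamma_\tau(g)+\mathcal E_\tau\}\quad\text{for all }g\in\mathcal G_n. \tag{A.4}$$
As $\bar\Gamma_\tau(\hat g_\tau)\le\bar\Gamma_\tau(g^*)+1/n$ and $1/n\le\delta^2$, (5.2) follows. □

**Proof of Corollary 1.** We use the convexity device of van de Geer [22]. Set $C_3=96C_1/\kappa$, $A=2+C_2C_3$ and $\tau=C_2(1+A)$. For $f\in\mathcal G_n-g^*$, let
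$$f'=f\min(1,A\rho/\|f\|_2),\qquad x=\|f'\|_2/\rho\le A.$$
We apply Theorem 1 to the sieve $\mathcal G'$ of all functions $g^*+f'$.

Each $f'$ is an element of $\mathcal H$ multiplied by a number in $[0,1+x]$. Hence $\|f'\|_\infty\le C_2(1+x)\le\tau$, and
$$D_\tau(f')\ge\frac{\rho^2x^2}{C_2(1+x)}\ge\frac{\rho^2(x-1)}{C_2}. \tag{A.5}$$
If $r\ge\rho$ and $D_\tau(f')\le r^2$, then (A.5) gives $1+x\le3C_2r^2/\rho^2$. By Lemma 2(a),
$$\mathfrak R_\tau(r)\le12C_2(r/\rho)^2\,\mathfrak R(\mathcal H)\le\kappa r^2/256.$$
So $\rho$ is critical for $\mathcal G'$, and $\mathcal E_\tau\le3\rho^2$.

Now take $f=\hat g_\infty-g^*$. All weights in $\Gamma_\tau(g^*+f',g^*)$ equal one. By convexity of $\gamma$ and the definition of $\hat g_\infty$, this quantity is nonpositive. Then (5.1) gives $D_\tau(f')\le C_3\rho^2$, and (A.5) gives $x\le1+C_2C_3<A$. Therefore $f'=f$ and $\|\hat g_\infty-g_0\|_2\le(A+1)\rho$. The probability bound follows from $\tau\le CC_2^2$. □

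**Proof of Theorem 2.** Work on the event where (A.4) holds for all $\tau\in\mathcal T$. In both cases of the definition of $\eta^+$, (4.2) gives $\mathcal E_\tau\le2\delta_\tau^2+\tau\eta^+$. Hence $\Lambda(g^*)\le C_1\eta^+$, and
$$\bar\Gamma_\tau(\check g)\le2C_1\delta_\tau^2+\tau(C_1\eta^++1/n)\quad\text{for all }\tau\in\mathcal T.$$
The second part of (A.4) yields (5.3).

For (5.4), let $\tau_*=1\wedge(\rho^2/\eta)$, which is at least $2^{-k}$. Let $\tau$ be the largest element of $\mathcal T$ not exceeding $\tau_*$. Then $D_\tau(\check g-g_0)\le C\rho^2$. Either $\tau=1$ or $\tau>\rho^2/(2\eta)$, and in both cases (4.3) gives (5.4). □

**Proof of Theorem 3.** Write $M=M(\delta,\eta)$. Balls and distances refer to the norm with unit ball $B$.

(i) Let $\mathcal G_n$ be a maximal subset of $\mathcal G$ with mutual distances greater than one. It is finite because $\mathcal G$ is bounded in $\mathbb R^n$. Choose $g^*\in\mathcal G_n$ with $g^*-g_0\in B$. Since $\tau\eta\le\delta^2$, (4.2) gives $D_\tau(g^*-g_0)\le4\delta^2$.

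We use the monotonicity of local entropy for star-shaped sets (compare Lemma 1.4 in [14]). For $R\ge1$, the homothety of ratio $1/R$ about the star centre maps $\mathcal G$ into itself. So for $g\in\mathcal G$, the set $\mathcal G\cap(g+RB)$ contains at most $M$ points at mutual distances greater than $R/2$. It is therefore covered by $M$ balls of radius $R/2$ with centres in $\mathcal G$. By iteration, $\mathcal G\cap(g^*+2^jB)$ is covered by $M^{j+1}$ balls of radius $1/2$. Each of these contains at most one point of $\mathcal G_n$.

Clipping at one has no effect on differences of elements of $\mathcal G$. For $r\ge\delta$, (4.3) thus gives $\mathcal F_\tau(r)\subset(r/\delta)^2B$. Hence
$$\log|\mathcal F_\tau(r)|\le8n\delta^2\{1+\log_2(r/\delta)\}.$$
Lemma 2(b) with $\alpha=0$ yields $\mathfrak R_\tau(r)\le Cr\delta\{1+\log_2(r/\delta)\}^{1/2}$. So $A\delta$ is critical for every large enough $A=A(\kappa)$. Take $A$ so large that the exceptional probability in Theorem 1 is at most $e^{-3n\delta^2}$. Then $D_\tau(\hat g_\tau-g_0)\le C\delta^2$, and (4.3) concludes.

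(ii) We combine Fano's inequality with the idea that contamination can hide a total variation distance; see Chen et al. [7]. Take $g^1,\dots,g^M\in\mathcal G$ at mutual distances greater than $1/2$, with
$$g^j=g+u^j+v^j,\qquad\|u^j\|_2\le\delta,\qquad\|v^j\|_1\le\eta.$$
Let $Q_j=N(g+u^j,I_n)$. Its Kullback–Leibler divergence from $N(g,I_n)$ is at most $n\delta^2/2$. The sets $g^j+B/4$ are disjoint. By (B6), there is a $j$ with
$$Q_j(\tilde g\notin g^j+B/4)\ge1-\frac{n\delta^2/2+\log2}{4n\delta^2}\ge0.7 .$$

Let $g_0=g^j$. By coordinatewise maximal coupling, the adversary can draw from $y$ a vector $y'\sim Q_j$ with $P(y_i'\ne y_i)\le|v_i^j|/\sqrt{2\pi}$. The adversary reports $y'$ if it differs from $y$ in at most $\eta n$ places, and reports $y$ otherwise. By Markov's inequality the second case has probability at most $1/\sqrt{2\pi}<0.4$; if $\eta=0$, it has probability zero. Thus $\tilde g\notin g^j+B/4$ with probability at least $0.3$. □

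**Proof of Lemma 3.** Each value $g(t,j)$ is a polynomial of degree at most two in at most $S$ parameters. If $m\ge S$ points are shattered, (B5) gives $2^m\le(16em/S)^S$, which forces $m\le9S$. The first claim follows from Lemma 2(c).

On $\mathcal G^B$, each $f\in\mathcal F_1(r)$ is a $T\times J$ matrix of rank at most $2(L+1)$ and Frobenius norm at most $r\sqrt n$. Its rows lie in a fixed space of dimension at most $K$. Let the columns of $U$ be an orthonormal basis of that space, and let $\Sigma$ be a $T\times J$ matrix of independent signs. By the duality of the nuclear and operator norms,
$$\mathfrak R\{\mathcal F_1(r)\}\le r\{2(L+1)/n\}^{1/2}\,E\|\Sigma U\|_{\rm op}.$$
For Euclidean unit vectors $p$ and $q$, $p^\top\Sigma Uq$ is a Rademacher sum of variance one. The operator norm is at most twice the maximum of these sums over $1/4$-nets of the two spheres, which have at most $9^{T+K}$ pairs. Hence $E\|\Sigma U\|_{\rm op}\le C\sqrt{T+K}$, and Lemma 2(a) gives the second claim. □

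**Proof of Corollary 2.** For large $A$, the radii are critical by Lemma 3, and $\eta^+=\eta$. The exceptional probability in Theorem 2 is then at most
$$2e^{-4S}+2\sum_{j\ge0}(e+2^{j-1})^{-4S}\le e^{-S}.$$
Let $d=|[\check g-g_0]_1|$. The claims for $p=2$ are (5.3) at $\tau=1$.

Put $\rho=\delta_F+\Delta$. We may assume $\rho\le1$, since $d\le1$. Choose $\tau_0\in\mathcal T\cap(\rho/2,\rho]$, and let $\tau_j=2^j\tau_0$. The function $x\mapsto x^2\log(e+\tau/x)$ is increasing, so (5.3) gives
$$D_{\tau_j}(d)\le C\{(j+1)\rho^2+\tau_j\eta\}\quad\text{whenever }\tau_j\le1.$$
For $p=1$, we get $\|d\|_1\le\tau_0+D_{\tau_0}(d)/\tau_0\le C(\rho+\eta)$.

Let $1<p<2$. If $\tau_j/2<d_i\le\tau_j\le1$, then $d_i^p\le2\tau_j^{p-2}\ell_{\tau_j}(d_i)$. Therefore
$$\|d\|_p^p\le\tau_0^p+C\sum_{j\ge1:\,\tau_j\le1}\big\{(j+1)2^{-j(2-p)}\rho^p+\tau_j^{p-1}\eta\big\}\le C_p(\rho^p+\eta).\qquad\square$$

**Proof of Proposition 1.** Call the two functions $a$ and $b$. Let $p_t=(-1)^t$ and $p_t'=p_t1\{t\le\eta T\}$. Both sequences sum to zero. With $\beta=\kappa^2\sqrt\eta/1024$, define
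$$g_0(t,j)=\beta p_ta(\xi_j),\qquad h(t,j)=\tfrac12p_t'b(\xi_j).$$
Both functions lie in $\mathcal G^B$. The adversary adds $h$ to the responses.

The observed data follow the clean model with regression function $g_0+h$. Apply Theorem 1 to that model with $g^*=h$, $\tau=1$ and $\delta=\beta$. This radius is critical by Lemma 3, because $\eta\ge C\delta_F^2$, and we have $\mathcal E_1\le2\beta^2$. All weights equal one on $\mathcal G^B$, so $\Gamma_1(\hat g_\infty,h)\le0$. With the stated probability, (5.1) gives
$$\|\hat g_\infty-h\|_2\le64\beta/\kappa^2=\sqrt\eta/16. \tag{A.6}$$

For a sequence $q$ and a function $f$, let $G(q,f)=n^{-1}\sum_{t,j}\hat g_\infty(t,j)q_tf(\xi_j)$. If $q$ sums to zero, the fitted $m_0$ drops out. As $L=1$, $G(q,f)$ is then a function of $q$ times a function of $f$. Hence
$$G(p,a)\,G(p',b)=G(p,b)\,G(p',a).$$
By (A.6) and the Cauchy–Schwarz inequality, $G(p',b)\ge\eta/8-\eta/16$ and $|G(p',a)|\le\eta/16$. It follows that $|G(p,a)|\le|G(p,b)|$.

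Let $d=\|\hat g_\infty-g_0\|_1$. Then $G(p,a)\ge\beta/4-d$ and $|G(p,b)|\le d$. Therefore $d\ge\beta/8$. □

**Proof of Proposition 2.** It is enough to prove the bound for each of the two terms separately. Note that $\|[g-h]_1\|_p$ is a metric.

Let $\eta\ge1/T$. Consider the functions $0$ and $\frac12 1\{t\le\lfloor\eta T\rfloor\}$, which lie in $\mathcal G^B$ at distance at least $\frac12(\eta/2)^{1/p}$. If the adversary sets the first $\lfloor\eta T\rfloor$ scans to zero, both give the same law for the data. Under one of them, the error is at least $\frac14(\eta/2)^{1/p}$ with probability at least $1/2$.

For the term $\delta_F$ we use Assouad's argument, with $N=L(T\vee K)\ge S/4$ blocks. If $T\ge K$, form $L$ disjoint groups of $\lfloor K/L\rfloor$ cells, and let a block be one scan restricted to one group. If $T<K$, form $L$ disjoint groups of $\lfloor T/L\rfloor$ scans, and let a block be one group restricted to one cell. Each block has between $n/(2N)$ and $n/N$ points. Put $\beta=\frac12\sqrt{N/n}\in[\delta_F/4,1/2]$. Every function equal to $\pm\beta$ on each block and to zero elsewhere lies in $\mathcal G^B$.

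Draw the $N$ signs independently and uniformly. Any estimate of a given sign is wrong with probability at least $\Phi(-1/2)>0.3$. So at least $0.15N$ signs are wrong with probability at least $0.15$. Estimate each sign by the choice that is closer to $\tilde g$ on its block, in clipped $L_1$-distance. A wrong sign then contributes at least $\beta/(2N)$ to $\|[\tilde g-g_0]_1\|_1$. Hence, for some choice of signs, $\|[\tilde g-g_0]_1\|_p\ge0.075\beta$ with probability at least $0.15$. □

## Appendix B: Additional technical material

### B.1. Checking Condition 2

Assume Condition 1, and suppose that $k_1s^2\le R_i(s)\le k_2s^2$ for $|s|\le s_0$. For $s_0\le|s|\le1$, convexity gives $R_i(s)\ge k_1s_0s^2$, and the Lipschitz property gives $R_i(s)\le s^2/s_0$. So quadratic bounds near zero imply Condition 2.

The normalized Huber loss equals $s^2/(2\lambda)$ for $|s|\le\lambda$ and $|s|-\lambda/2$ otherwise. Let the errors be symmetric, with $P(|\epsilon_i|\le\lambda/2)\ge p_0>0$. Then $R_i'(0)=0$, and $R_i'$ is Lipschitz with derivative $P(|\epsilon_i-s|\le\lambda)/\lambda$ almost everywhere. This lies in $[p_0/\lambda,1/\lambda]$ for $|s|\le\lambda/2$. Thus Condition 2 holds, with $\kappa$ depending only on $\lambda$ and $p_0$.

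### B.2. Standard results used in the proofs

**(B1)** (Ledoux and Talagrand [13], Theorem 4.12.) Applying an $A$-Lipschitz function that vanishes at zero to each coordinate multiplies $\mathfrak R$ by at most $2A$.

**(B2)** (Dudley's inequality; see Srebro et al. [20], Appendix A.) If $\|f\|_2\le r$ on $\mathcal F$ and $0\le\alpha\le r$, then $\mathfrak R(\mathcal F)\le C\alpha+Cn^{-1/2}\int_\alpha^r\{1+H(u,\mathcal F)\}^{1/2}du$.

**(B3)** (Van der Vaart and Wellner [23], Theorem 2.6.7.) If $\mathcal F\subset[-\tau,\tau]^n$ has pseudo-dimension at most $V\ge1$, then $H(u,\mathcal F)\le CV\log(e\tau/u)$ for $0<u\le\tau$.

**(B4)** (Wainwright [24], Theorem 3.26.) Let $W=\sup_fn^{-1}\sum_i\chi_{i,f}(Y_i)$, with independent $Y_i$ and a countable index set. Suppose that $\chi_{i,f}$ takes values in an interval of length $l_{i,f}$, and that $\sup_fn^{-1}\sum_il_{i,f}^2\le\upsilon^2$. Then $P(W\ge EW+x)\le\exp\{-nx^2/(4\upsilon^2)\}$ for $x\ge0$.

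**(B5)** (Warren's bound; see Goldberg and Jerrum [9].) A family of $m\ge S$ polynomials of degree at most $d$ in $S$ real variables has at most $(8edm/S)^S$ sign patterns in $\{-1,0,1\}^m$.

**(B6)** (Fano's inequality; see [24], Chapter 15.) If $Q_1,\dots,Q_M$ have Kullback–Leibler divergence at most $I$ from a common distribution, then every test between them has average error probability at least $1-(I+\log2)/\log M$.

## References

[1] Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *The Annals of Statistics*, 39:2766–2794.

[2] Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probability Theory and Related Fields*, 180:799–846.

[3] Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517.

[4] Baraud, Y. and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. *arXiv:2506.00852*.

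[5] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237.

[6] Bodelet, J. and La Vecchia, D. (2022). Robust sieve M-estimation with an application to dimensionality reduction. *Electronic Journal of Statistics*, 16:3996–4030.

[7] Chen, M., Gao, C., and Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electronic Journal of Statistics*, 10:3752–3774.

[8] Chinot, G. (2020). ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. *Electronic Journal of Statistics*, 14:3563–3605.

[9] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

[10] Grenander, U. (1981). *Abstract Inference*. Wiley.

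[11] Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

[12] Klopp, O., Lounici, K., and Tsybakov, A. B. (2017). Robust matrix completion. *Probability Theory and Related Fields*, 169:523–564.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[14] Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. *arXiv:2611.17744*.

[15] Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika*, 109:751–768.

[16] Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 69:1244–1260.

[17] Oliveira, R. I. and Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. *arXiv:2302.06710*.

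[18] Park, B. U., Mammen, E., Härdle, W., and Borak, S. (2009). Time series modelling with semiparametric factor dynamics. *Journal of the American Statistical Association*, 104:284–298.

[19] Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. *arXiv:2401.07968*.

[20] Srebro, N., Sridharan, K., and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. *arXiv:1009.3896*.

[21] van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

[22] van de Geer, S. (2002). M-estimation using penalties or sieves. *Journal of Statistical Planning and Inference*, 108:55–69.

[23] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[24] Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
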